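\documentclass{iopart}
\usepackage{iopams}
\newcommand{\avg}[1]{\left\langle{#1}\right\rangle}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\sgn}{\mathop{\rm sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\begin{document}
\letter{Absence of simple aging and sub-aging in the minority game with market impact}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Heimel and De Martino proposed that the minority game with market-impact correction loses ergodicity without aging. We prove that there is no aging on time scales up to any fixed multiple of the age, in the following sense. Outside a sparse set of times, almost no frozen agent thaws, and any number of consecutive time-averaged states can be covered by a bounded number of small balls. Hence every monotone aging or sub-aging limit of the correlation function is constant. This holds for the two-strategy batch and on-line games with random information, for all $\alpha>0$ and $\eta>0$ and all initial scores of bounded mean square, with bounds uniform in the size of the market. If the effective single-agent equation holds with a uniformly summable retarded kernel, the time-averaged states of the batch game at ages $t$ and $Kt$ coincide asymptotically. Aging on time scales much longer than the age is not excluded.
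\end{abstract}

In the minority game (MG) a large number of traders learn, by keeping cumulative scores, which of their fixed strategies best avoids the crowd \cite{cz}. When they correct these scores for their own market impact, the dynamics approximately minimizes a non-convex disordered hamiltonian \cite{mcz}. The replica-symmetric solution for its ground state becomes unstable at an AT line \cite{dm}. Heimel and De Martino \cite{hd}, building on \cite{hc}, found that long-term memory appears on the same line. Their simulations showed no aging beyond it, and they proposed this as a new scenario for ergodicity breaking, possibly caused by the lack of detailed balance. A similar onset of memory was later found in a diluted MG \cite{galla}.

The absence of aging is the surprising half of this scenario. Mean-field glasses usually relax on time scales that grow with their age \cite{ck}, and for certain spherical models this is a theorem \cite{bdg,ab}. Numerical work indicates that spin glasses can remember their initial state, but they age while doing so \cite{seb,ffr}. Aging has also been found in random games with noisy learning \cite{gbb} and in ecosystems with non-symmetric interactions \cite{pb}. We know of no earlier rigorous result on this question for the memory phase of the MG.

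Here we show that the game does not age on any diverging time scale up to a fixed multiple of its age. The proof has two parts. First, the hamiltonian is an approximate Lyapunov function for averages over sliding windows of \emph{every} length, and this confines the state to one face of the cube of mixed strategies. For the running average the Lyapunov property is the argument of Monderer and Shapley \cite{ms}. The sliding version is a block analogue of the improvement principle for fictitious play \cite{msela}. Second, a random-matrix estimate shows that no face contains many well-separated approximate stationary states. It rests on the idea that approximate eigenvectors look Gaussian, which we take from work on random regular graphs \cite{bs}.

Let us first fix the model. There are $N$ agents and $P=\lfloor\alpha N\rfloor$ information patterns. The strategy tables consist of independent uniform signs $a_{ig}^\mu$, with $g=1,2$. Put
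\begin{equation}
X_{\mu i}=\frac{a_{i1}^\mu-a_{i2}^\mu}{\sqrt{2P}},\qquad
\Omega_\mu=\sum_{i=1}^N\frac{a_{i1}^\mu+a_{i2}^\mu}{\sqrt{2P}}.
\end{equation}
Agent $i$ holds a score difference $y_i$ and plays $s_i=\sgn y_i$, with ties broken arbitrarily. After a rescaling of $y$, the batch game of \cite{hd} with impact correction $\eta$ is
\begin{equation}\label{batch}
y(t+1)=y(t)-X^T[\Omega+Xs(t)]+\eta s(t).
\end{equation}
In the on-line game, each step draws an independent uniform pattern $\mu$ and adds
\begin{equation}\label{online}
-X_{\mu i}(\Omega+Xs)_\mu+\eta X_{\mu i}^2s_i
\end{equation}
to $y_i$. There we count time in rounds of $P$ steps, and $s(t)$ denotes the average of $\sgn y$ over round $t$.

For vectors in $\mathbb{R}^N$ or $\mathbb{R}^P$ we write $\avg{u,u'}=u\cdot u'/N$ and $\|u\|^2=\avg{u,u}$. For matrices, $\|\cdot\|$ is the operator norm. We assume only that $\|y(0)\|\le Y$ for a fixed $Y$, so the initial scores may depend on the tables. In the main text $\Pb$ and $\Ex$ refer to the information patterns, and can be ignored for the batch game. `With high probability' refers to the tables, as $N\to\infty$.

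Fickle agents keep switching even in a stationary state, so aging concerns the time averages
\begin{equation}
m(t,\ell)=\frac1\ell\sum_{t\le t'<t+\ell}s(t'),\qquad m(t)=m(0,t).
\end{equation}
We begin with the frozen agents. For $\delta>0$ and an integer $K\ge1$, let $f_{\delta,K}(t)$ be the fraction of agents who have $|y_i(t)|\ge\delta t$ and yet spend at least $\delta t$ of the first $Kt$ rounds playing $-\sgn y_i(t)$.

\begin{theorem}\label{frozen}
Let $\alpha>0$ and $\eta\in\mathbb{R}$. There is a constant $C=C(\alpha,\eta,Y)$ such that, with high probability, both games satisfy
\begin{equation}
\sum_{t\ge1}\frac{\Ex f_{\delta,K}(t)}{t}\le\frac{CK^3}{\delta^2}
\end{equation}
for all $\delta$, all $K$ and all initial scores with $\|y(0)\|\le Y$.
\end{theorem}

The main result includes the fickle agents. Let $\mathcal{E}_{\delta,n}(t,\ell,K)$ be the event that, among the $K$ consecutive states $m(t+j\ell,\ell)$, $0\le j<K$, there are $n$ at mutual distances at least $\delta$. In an aging system this happens for every $n$, once $\ell$ is comparable to the relaxation time and $K$ is large.

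\begin{theorem}\label{main}
Let $\alpha,\eta,\delta>0$. There are $n=n(\alpha,\eta,\delta)$ and $C=C(\alpha,\eta,\delta,Y)$ such that, with high probability, both games satisfy
\begin{eqnarray}
\sum_{\ell\ge1}\frac1\ell\,\Pb[\mathcal{E}_{\delta,n}(0,\ell,K)]\le CK^4,\label{simple}\\
\frac1T\sum_{t<T}\Pb[\mathcal{E}_{\delta,n}(t,\ell,K)]\le CK^4\left(\frac{\ell}{T}+\frac1{\sqrt\ell}\right)\label{sub}
\end{eqnarray}
for all positive integers $K,\ell,T$ and all initial scores with $\|y(0)\|\le Y$.
\end{theorem}

The point is that $n$ does not depend on $K$. Inequality (\ref{simple}) covers time scales proportional to the age, and (\ref{sub}) covers all scales $1\ll\ell\ll T$. No order of the limits of large size and long time is imposed. In terms of the correlation function the result reads as follows.

\begin{corollary}\label{cor}
Let $\alpha,\eta>0$. Suppose that, along a sequence $N\to\infty$, each $\avg{s(t),s(t')}$ converges in probability to a number $C_{tt'}$. Suppose also that for some $\nu\in(0,1]$
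\begin{equation}
\lim_{t\to\infty}C_{t,t+\lfloor xt^\nu\rfloor}=F(x)
\end{equation}
locally uniformly in $x\in(0,\infty)$, with $F$ continuous and non-increasing. Then $F$ is constant.
\end{corollary}

The case $\nu=1$ is simple aging and $\nu<1$ is sub-aging. The proof is unchanged if $C_{tt'}$ is first averaged over a fixed number of consecutive rounds, as one does to remove period-two oscillations.

We now turn to the proofs. Let $h=X^T\Omega$ and
\begin{equation}
H(m)=\avg{h,m}+\frac12\avg{m,Mm},\qquad v(m)=-h-Mm.
\end{equation}
Here $M=X^TX-\eta$ for the batch game and $M=X^TX-\eta\,{\rm diag}(X^TX)$ for the on-line game. The two matrices differ by $o(1)$ in norm with high probability. Both games have the form $y(t+1)=y(t)+v(s(t))+e(t)$. Writing $e(t,\ell)=\sum_{t\le t'<t+\ell}e(t')$, we have
\begin{equation}\label{drift}
\ell\,v(m(t,\ell))=y(t+\ell)-y(t)-e(t,\ell).
\end{equation}
The disagreement between the scores at time $a$ and the play at time $b$ is measured by
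\begin{equation}
R(a,b)=\frac1N\sum_i\Big[|y_i(a)|-y_i(a)s_i(b)\Big],
\end{equation}
in which every term is non-negative.

With high probability $\|X\|\le L_0:=2+2/\sqrt\alpha$ \cite{bai} and $\|\Omega\|\le2$. On this event there is $L=L(\alpha,\eta,Y)$ such that
\begin{equation}\label{hyp}
\fl \|M\|,\ \|h\|,\ \|y(0)\|\le L,\qquad \Ex\|e(t,\ell)\|\le L\sqrt\ell,\qquad \Ex R(t,t)\le L.
\end{equation}
For the batch game $e=0$ and $R(t,t)=0$. For the on-line game, the increment (\ref{online}) has conditional mean $v(s)/P$ and mean squared norm $O(1/P)$, because $X_{\mu i}^2\le2/P$. So $e(t,\ell)$ is a martingale sum of mean squared norm $O(\ell)$. Moreover, $R(t,t)$ is at most twice the average of $\|y-y(t)\|$ over round $t$, and this has bounded expectation.

Of the dynamics we shall use only (\ref{drift}), (\ref{hyp}) and $s(t)\in[-1,1]^N$. Constants $C$ may change from line to line. Since $M$ is symmetric,
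\begin{eqnarray}
H(m')-H(m)&=&-\avg{v(m),m'-m}+\frac12\avg{m'-m,M(m'-m)}\label{taylor}\\
&=&-\frac12\avg{v(m)+v(m'),m'-m}.\label{trapez}
\end{eqnarray}

\medskip\noindent\emph{Proof of Theorem \ref{frozen}.} Put
\begin{equation}
\fl \Gamma(a,b)=\sum_{t<b}\Ex R(a,t)=\frac bN\sum_i\Ex\Big[|y_i(a)|-y_i(a)m_i(b)\Big],\qquad g(t)=\frac{\Gamma(t,t)}{t^2}.
\end{equation}
By (\ref{drift}) and (\ref{hyp}), $\Ex\|v(m(t))-y(t)/t\|\le2L/\sqrt t$. As $m(t+1)-m(t)=[s(t)-m(t)]/(t+1)$, equation (\ref{taylor}) gives
\begin{equation}
\Ex H(m(t+1))-\Ex H(m(t))=-\frac{g(t)}{t+1}+O(t^{-3/2}).
\end{equation}
The function $H$ is bounded on the cube and $g\ge0$. Therefore
\begin{equation}\label{gsum}
\fl \sum_{t\ge1}\frac{g(t)}t\le C,\qquad \Ex H(m(b))\le\Ex H(m(a))+\frac C{\sqrt a}\quad(1\le a\le b).
\end{equation}
The first bound says that frozen agents have used their strategy for almost all of the past. Symmetry turns this into a statement about the future. Indeed, (\ref{trapez}) gives
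\begin{equation}
\fl 2\Ex[H(m(a))-H(m(b))]=g(a)-g(b)+\frac{\Gamma(b,a)-\Gamma(a,b)}{ab}+O(a^{-1/2}).
\end{equation}
Using (\ref{gsum}) and $\Gamma(b,a)\le\Gamma(b,b)$, we obtain
\begin{equation}\label{cross}
\Gamma(a,b)\le ab\,g(a)+b^2g(b)+Cb\sqrt a\qquad(1\le a\le b).
\end{equation}
Now $2\delta^2t^2\,\Ex f_{\delta,K}(t)\le\Gamma(t,Kt)$, and $\sum_tg(Kt)/t\le CK$ by (\ref{gsum}). The theorem follows. \hfill$\square$

\medskip

For the fickle agents we need the following property of $X$, which is proved in the Appendix. We write $1_S$ for the projection on the coordinates in $S$. A family of vectors is \emph{$\delta$-separated} if its mutual distances are at least $\delta$.

\begin{proposition}\label{rigid}
For all $\alpha,\eta,\delta>0$ there are $n$ and $\epsilon>0$ such that the following holds with high probability. For no set $S\subset\{1,\ldots,N\}$ are there $\delta$-separated vectors $u_1,\ldots,u_n\in[-2,2]^N$, supported on $S$, with $\|1_S(X^TX-\eta)u_k\|\le\epsilon$ for all $k$.
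\end{proposition}

This does not assert a spectral gap. The fickle agents may have many soft modes, as they do in a marginally stable state. The proposition says that only boundedly many well-separated combinations of those modes fit inside the cube.

\medskip\noindent\emph{Proof of Theorem \ref{main}.} Slide a window of length $\tau\ge1$ by one round. Then $m(t+1,\tau)-m(t,\tau)=[s(t+\tau)-s(t)]/\tau$. We also have the identity
\begin{equation}
\fl \avg{y(b)-y(a),s(b)-s(a)}=R(a,b)+R(b,a)-R(a,a)-R(b,b).
\end{equation}
Together with (\ref{drift}), (\ref{hyp}) and (\ref{taylor}), these give
\begin{equation}
\fl \tau^2\,\Ex[H(m(t+1,\tau))-H(m(t,\tau))]=-\Ex[R(t,t+\tau)+R(t+\tau,t)]+O(\sqrt\tau).
\end{equation}
The left-hand side telescopes, so for every $T'$
\begin{equation}\label{slide}
\sum_{t<T'}\Ex[R(t,t+\tau)+R(t+\tau,t)]\le C(\tau^2+T'\sqrt\tau).
\end{equation}

Define the defect of $K$ consecutive blocks by
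\begin{equation}
\fl \mathcal{D}(t,\ell)=\frac1{\ell^2}\sum_{j=0}^K\ \sum_{0\le\tau<K\ell}R(t+j\ell,t+\tau)+\frac1\ell\sum_{j=0}^{K-1}\|e(t+j\ell,\ell)\|.
\end{equation}
The double sum has $(K+1)K\ell$ terms, each with lag at most $K\ell$. Apply (\ref{slide}) with $T'=T+K\ell$ to each of them, or (\ref{hyp}) if the lag is zero. This gives
\begin{equation}\label{d1}
\sum_{t<T}\Ex\mathcal{D}(t,\ell)\le CK^4(\ell+T/\sqrt\ell).
\end{equation}
For $t=0$ the expectation of the double sum is $\sum_{j=0}^K\Gamma(j\ell,K\ell)$. The term $j=0$ is at most $2LK\ell$, and the others are bounded by (\ref{cross}). Hence, by (\ref{gsum}),
\begin{equation}\label{d2}
\sum_{\ell\ge1}\ell^{-1}\Ex\mathcal{D}(0,\ell)\le CK^4.
\end{equation}

Take $n$ and $\epsilon$ from Proposition \ref{rigid} with $\delta/2$ in place of $\delta$. Choose $\zeta\in(0,1)$ with $3\zeta\le\delta/2$ and $(6+3L)\zeta\le\epsilon/2$. We claim that $\mathcal{E}_{\delta,n}(t,\ell,K)$ implies $\mathcal{D}(t,\ell)>\zeta^3$. The theorem then follows from (\ref{d1}), (\ref{d2}) and Markov's inequality.

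Suppose that $\mathcal{D}(t,\ell)\le\zeta^3$. Write $m_k=m(t+k\ell,\ell)$ for $0\le k<K$, and let
\begin{equation}
S=\{i:\ |y_i(t+j\ell)|\le\zeta\ell\ \mbox{ for all }0\le j\le K\}.
\end{equation}
For $i\notin S$, let $\sigma_i$ be the sign of one of these scores that exceeds $\zeta\ell$ in modulus. All contributions to the defect are non-negative, so
\begin{equation}
\frac\zeta N\sum_{i\notin S}(1-\sigma_im_{k,i})\le\zeta^3\qquad\mbox{for every }k.
\end{equation}
Thus $\|1_{S^c}(m_k-\sigma)\|^2\le2\zeta^2$, and $\|1_{S^c}(m_k-m_{k'})\|\le3\zeta$ for all $k,k'$. On $S$, equation (\ref{drift}) gives $\|1_Sv(m_k)\|\le3\zeta$. The vectors $u_k=1_S(m_k-m_0)$ therefore satisfy
\begin{equation}
\fl \|1_SMu_k\|\le(6+3L)\zeta\le\epsilon/2,\qquad\|u_k-u_{k'}\|\ge\|m_k-m_{k'}\|-\delta/2.
\end{equation}
With high probability $\|M-(X^TX-\eta)\|\le\epsilon/4$. By Proposition \ref{rigid}, no $n$ of the $m_k$ are $\delta$-separated. This proves the claim. \hfill$\square$

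\medskip\noindent\emph{Proof of Corollary \ref{cor}.} Suppose that $F$ is not constant. As $N\to\infty$, the overlap of two block averages converges to the average of $C_{tt'}$ over the two blocks.

Let $\nu=1$. Choose an integer $J$ with $\delta^2:=F(1/J)-F(J)>0$, and take $n$ from Theorem \ref{main}. Put $j_1=J$, $j_{k+1}=(J+1)(j_k+1)$ and $K=j_n+1$. As $\ell\to\infty$, the states $m(j_k\ell,\ell)$ have squared norms at least $F(1/J)-o(1)$ and mutual overlaps at most $F(J)+o(1)$. So for every large $\ell$ the event $\mathcal{E}_{\delta,n}(0,\ell,K)$ has probability tending to one as $N\to\infty$. This contradicts (\ref{simple}).

Let $\nu<1$. The number $F_1=\int_0^1\!\int_0^1F(2|x-x'|)\,dx\,dx'$ exceeds $F(\infty)$. Choose an integer $J>1$ with $\delta^2:=F_1-F((J-1)/2)>0$, and put $K=nJ$ and $\ell=\lfloor T^\nu\rfloor$. As $T\to\infty$, uniformly in $T/2\le t<T$, the states $m(t+kJ\ell,\ell)$ with $0\le k<n$ have squared norms at least $F_1-o(1)$ and mutual overlaps at most $F((J-1)/2)+o(1)$. They are therefore $\delta$-separated, which contradicts (\ref{sub}). \hfill$\square$

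\medskip

Theorem \ref{main} still allows the fickle agents to move back and forth among boundedly many states. This can be excluded under a condition on the effective single-agent process of \cite{hd}. In our units that process is
\begin{equation}\label{eff}
\fl y(t+1)=y(t)-p(t)+\eta s(t)+z(t)/\sqrt\alpha,\qquad p(t)=\sum_{t'\le t}\mathsf{A}_{tt'}s(t').
\end{equation}
Here $\mathsf{A}=(\mathsf{I}+\mathsf{G})^{-1}$, with $\mathsf{G}$ the response matrix. The noise $z$ is centred Gaussian with covariance $\mathsf{A}(\mathsf{E}+\mathsf{C})\mathsf{A}^T$, where $\mathsf{C}=(C_{tt'})$ and all entries of $\mathsf{E}$ equal one.

\begin{theorem}\label{cond}
Consider the batch game with $\alpha,\eta>0$. Assume that on every finite time interval the empirical law of the paths $(y_i,s_i)$ converges in probability, together with its second moments, to the law of (\ref{eff}). Assume also that $B:=\sup_t\sum_{t'}|\mathsf{A}_{tt'}|<\infty$. Then for every integer $K\ge1$
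\begin{equation}
\lim_{t\to\infty}\lim_{N\to\infty}\|m(Kt)-m(t)\|=0,
\end{equation}
where the inner limit is in probability.
\end{theorem}

The condition $B<\infty$ is in the spirit of the finite integrated response of \cite{hd}, but it is a different assumption, and we do not prove it.

\medskip\noindent\emph{Proof.} Bounds (\ref{gsum}) and (\ref{cross}) pass to the effective process. Since $|g(t+1)-g(t)|\le C/t$, they imply that $g(t)\to0$ and that $\Gamma(a,b)/(ab)\to0$ for $a,b\in\{t,Kt\}$.

Take any sequence $t\to\infty$. Consider $y(a)/a$ and the averages of $s$, $p$ and $z$ over the first $a$ rounds, for $a=t$ and $a=Kt$. We have $|p|\le B$, and $z$ has variance at most $2B^2$. So along a subsequence these variables converge jointly in law, with their second moments, to limits $(Y_j,m_j,p_j,z_j)$, $j=1,2$. The limits satisfy
\begin{equation}\label{lim}
\fl Y_j=\eta m_j-p_j+z_j/\sqrt\alpha,\qquad Y_jm_k=|Y_j|\qquad(j,k=1,2).
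\end{equation}
In particular $Y_1$ and $Y_2$ never have opposite signs. Each $Y_j$ differs from $z_j/\sqrt\alpha$ by a bounded amount, so the Gaussian pair $(z_1,z_2)$ must be degenerate. Thus $c_1z_1=c_2z_2$ for some $(c_1,c_2)\ne(0,0)$.

By the covariance formula, the variance of any linear combination of the $z(t)$ is at least the second moment of the same combination of the $p(t)$. Hence $c_1p_1=c_2p_2$, and
\begin{equation}\label{par}
c_1(Y_1-\eta m_1)=c_2(Y_2-\eta m_2).
\end{equation}
Where $Y_1=Y_2=0$, this gives $c_1m_1=c_2m_2$. Elsewhere (\ref{lim}) gives $m_1=m_2=\pm1$. If $c_1=c_2$, then $m_1=m_2$ almost surely, as required.

If $c_1\ne c_2$, then $(c_1m_1-c_2m_2)/(c_1-c_2)$ takes values in $\{-1,0,1\}$. At finite $N$ we have
\[
y(t)/t-\eta m(t)=y(0)/t-X^T[\Omega+Xm(t)].
\]
So (\ref{par}) implies that
\begin{equation}\label{null}
\min_{\sigma\in\{-1,0,1\}^N}\|X^T(\Omega+X\sigma)\|\to0
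\end{equation}
in probability. We show that this is impossible.

Given $X$, the $\Omega_\mu$ are independent. With high probability each is $\sqrt{2/P}$ times a sum of $N/2+o(N)$ independent signs. By the central limit theorem, $\Omega$ can be coupled to a vector $\Omega'$ of independent $\mathcal{N}(0,1/\alpha)$ entries, independent of $X$, with $\|\Omega-\Omega'\|\to0$ in probability. By the Marchenko--Pastur law, for some $c>0$ the matrix $X$ has at least $cN$ singular values above $c$ with high probability. For such $X$ and fixed $\sigma$, the probability that $\|X^T(\Omega'+X\sigma)\|\le\epsilon$ is at most $(C\epsilon)^{cN}$. For small $\epsilon$, a union bound over the $3^N$ choices of $\sigma$ contradicts (\ref{null}). \hfill$\square$

\medskip

In summary, the absence of aging reported in \cite{hd} holds, in the sense of Theorem \ref{main}, for all $\alpha,\eta>0$ and on all diverging time scales up to a fixed multiple of the age. It does not require a violation of detailed balance. The flow $\dot y=v(\tanh y)$ is the gradient descent $\dot s_i=-N(1-s_i^2)\,\partial H/\partial s_i$ for $s=\tanh y$. Averaged over unit time intervals it satisfies (\ref{drift}) and (\ref{hyp}), so Theorem \ref{main} holds for it too. What the proof uses is that scores accumulate without bound, that the couplings are symmetric, and that mixed strategies lie in a cube.

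We have not addressed the existence of memory, nor the convergence of $C_{t,t+\tau}$ at fixed $\tau$. Aging on much longer scales also remains possible. By (\ref{simple}), applied to the block lengths $\ell\le T$, the conclusion still holds for most $\ell$ in logarithmic measure when $K=o((\log T)^{1/4})$. It says nothing about the states at ages $t$ and $t^2$.

\section*{Appendix}

We prove Proposition \ref{rigid}, and may assume $\delta\le1$. We first treat a Gaussian matrix. We then transfer the result to $X$ for vectors $u$ such that $Xu$ has no very large entries. Finally we show that large entries can occur in only boundedly many directions.

Probabilities now refer to the matrices, and $|\cdot|$ is the Euclidean norm. Let $W$ be a $P\times N$ matrix of independent $\mathcal{N}(0,1/P)$ entries. Its entries have the same mean and variance as those of $X$, and $\|W\|\le L_0$ with high probability. We use three standard inequalities \cite[chapters 5 and 13]{blm}.

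(i) A $\lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2\exp(-x^2/2\lambda^2)$.

(ii) If $z_1,\ldots,z_n$ have mutual Euclidean distances at least $\rho$ and $\xi$ is a standard Gaussian vector, then $\Ex\max_k\xi\cdot z_k\ge c\rho\sqrt{\log n}$ for an absolute constant $c>0$.

(iii) Let $f$ be a function of independent uniform signs. If the squared changes of $f$ under single flips always sum to at most $V$, then $\Pb(f>\Ex f+x)\le\exp(-x^2/V)$.

For a set $A$ of rows and a set $S$ of columns, let $\mathcal{X}_{AS}$ be the symmetric matrix on $\mathbb{R}^A\oplus\mathbb{R}^S$ with zero diagonal blocks and off-diagonal block $X_{AS}$. Define $\mathcal{W}_{AS}$ from $W$ in the same way. Put
\[
\varphi_w(x)=\frac{w^2}{(x-\sqrt\eta)^2+w^2},\qquad 0<w\le1.
\]
When $(|A|/N,|S|/N)$ converges, the mean eigenvalue counting measure of either matrix, divided by $N$, converges to a symmetrized Marchenko--Pastur measure \cite{bai}. That measure has no atom away from zero and depends weakly continuously on the limiting ratios. By compactness and Dini's theorem,
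\begin{equation}\label{mp}
\lim_{w\to0}\limsup_{N\to\infty}\max_{A,S}\frac1N\Ex\,{\rm tr}\,\varphi_w(\mathcal{X}_{AS})=0,
\end{equation}
and likewise for $\mathcal{W}_{AS}$.

\medskip\noindent\emph{Step 1. For every $\delta\in(0,1]$ there are $n_1$ and $\epsilon_1>0$ such that, with high probability, no pair $(A,S)$ admits $\delta$-separated vectors $u_1,\ldots,u_{n_1}\in[-4,4]^S$ with $\|(W_{AS}^TW_{AS}-\eta)u_k\|\le\epsilon_1$ for all $k$.}

We choose constants in the order $n_1,\kappa,\theta,w,\epsilon_1$. Fix $(A,S)$. Separation forces $d:=|S|\ge\delta^2N/64$. Let $q=\lfloor\theta N\rfloor$, and let $V$ be spanned by $q$ eigenvectors of $W_{AS}^TW_{AS}$ whose eigenvalues are nearest to $\eta$. By rotation invariance we may take $V$ to be uniformly distributed among the $q$-dimensional subspaces of $\mathbb{R}^S$.

If $\epsilon_1\le\eta w^2$, the number of eigenvalues within $\sqrt{\epsilon_1}$ of $\eta$ is at most $2\,{\rm tr}\,\varphi_w(\mathcal{W}_{AS})$. This trace is an $O(1/w)$-Lipschitz function of the standard Gaussian array $\sqrt PW$. By (\ref{mp}) and (i), for small $w$ the number is at most $q$ except with probability $e^{-cN^2}$. In that case each $u_k$ lies within $\sqrt{\epsilon_1}$ of $V$. We take $\epsilon_1\le\kappa^2$. It remains to bound the probability of the event $\mathcal{B}$ that $V$ passes within $\kappa$ of $n_1$ points of $[-4,4]^S$ that are $\delta$-separated.

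Realize $V$ as the range of a $d\times q$ standard Gaussian matrix $U$. Let $\mathcal{G}$ be the event that all singular values of $U$ lie in $[\sqrt d/2,2\sqrt d]$. If $\theta\le\delta^2/1024$, it has probability at least $1/2$ for large $N$ \cite{bai}. The range of $U$ is independent of its singular values, so $\Pb(\mathcal{B})\le2\Pb(\mathcal{B}\cap\mathcal{G})$.

Fix a $\kappa$-net of the ball of radius 8 in $\mathbb{R}^q$, with at most $(24/\kappa)^q$ points. On $\mathcal{B}\cap\mathcal{G}$ there are net points $z_k$ with $\|Uz_k-u_k\|\le3\kappa$. If $\kappa\le\delta/12$, they satisfy $|z_k-z_{k'}|\ge\delta/4$ for $k\ne k'$. If also $9\kappa^2n_1\le\delta^2/128$, then $\max_k(Uz_k)_i\le5$ for at least $d/2$ rows $i$.

For fixed separated net points, the rows are independent. By (i) and (ii), each row satisfies this inequality with probability at most $\pi(n_1)$, where $\pi(n_1)\to0$ at a rate depending only on $\delta$. Hence
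\[
\Pb(\mathcal{B})\le2\,(24/\kappa)^{n_1\theta N}\,2^N\,\pi(n_1)^{\delta^2N/128}.
\]
Choose $n_1$ so that the product of the last two factors is at most $e^{-(3+\alpha)N}$. Then choose $\kappa$ as above, and $\theta$ so small that $(24/\kappa)^{n_1\theta}\le e$. A union bound over the $2^{N+P}$ pairs $(A,S)$ completes Step 1.

\medskip

From now on $n_1$ and $\epsilon_1$ are the constants of Step 1 for separation $\delta/2$. Let $\Lambda=N^{1/20}$ and
\[
\|x\|_*=\max\{\avg{a,x}:\ \|a\|\le1,\ |a|_\infty\le\Lambda^2\}\le\|x\|.
\]
A \emph{configuration} consists of a set $S$, of $\delta$-separated vectors $u_1,\ldots,u_{n_1}\in[-4,4]^N$ supported on $S$, and of vectors $r_1,\ldots,r_{n_1}\in\mathbb{R}^P$ with $\|r_k\|\le4L_0$ and $|r_k|_\infty\le\Lambda$. Minimizing over configurations, define
\[
\Phi(X)=\min\,\max_k\Big(\|Xu_k-r_k\|_*+\|1_SX^Tr_k-\eta u_k\|_*\Big).
\]

\noindent\emph{Step 2. Let $\epsilon_2=\epsilon_1/(L_0+2)$. Then $\Phi(X)>\epsilon_2/2$ with high probability.}

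Suppose that $\Phi(W)\le\epsilon_2$ and $\|W\|\le L_0$. The $2n_1$ residual vectors of a minimizing configuration have bounded norms. Delete every row and column at which some residual exceeds $\epsilon_2\Lambda^2$ in modulus. There are $O(N/\Lambda^4)$ of these. The remaining part $x'$ of each residual has $\|x'\|\le\epsilon_2$, since otherwise $x'/\|x'\|$ would be an admissible test vector giving a value above $\epsilon_2$.

The deletion changes each $u_k$ and $r_k$ by $O(1/\Lambda)$ in norm. So for the remaining rows $A$ and columns $S'\subset S$, the truncated vectors $u_k'$ are $(\delta/2)$-separated and satisfy
\[
\|(W_{AS'}^TW_{AS'}-\eta)u_k'\|\le(L_0+1)\epsilon_2+o(1)\le\epsilon_1.
\]
Step 1 therefore shows that $\Phi(W)>\epsilon_2$ with high probability.

We pass from $W$ to $X$ by Lindeberg's method with smoothed extrema \cite{chat}. The function $\Phi$ is a min--max of affine functions $\Psi_{xa}$ of the matrix. Here $x$ is a configuration, and $a$ consists of an index $k$ and two test vectors. Each matrix entry has a coefficient of modulus at most $5\Lambda^3/N$.

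Restrict $x$ and $a$ to nets of small fixed mesh, of size $e^{O(N)}$, chosen inside their respective domains. With $\beta=N\log N$, put
\[
\Phi_\beta=-\frac1\beta\log\sum_x\Big(\sum_ae^{\beta\Psi_{xa}}\Big)^{-1}.
\]
For a small enough mesh and large $N$, we have $|\Phi_\beta-\Phi|\le\epsilon_2/6$ on all matrices of norm at most $L_0$. For $j=1,2,3$, the $j$-th derivative of $\Phi_\beta$ in any one entry is bounded everywhere by $C\beta^{j-1}(\Lambda^3/N)^j$.

Let $\psi:\mathbb{R}\to[0,1]$ be smooth, equal to one below $2\epsilon_2/3$ and to zero above $5\epsilon_2/6$. Replace the $NP$ entries one at a time and expand $\psi(\Phi_\beta)$ to third order in each. The first two moments agree and the third absolute moments are $O(N^{-3/2})$. Thus
\[
\fl |\Ex\psi(\Phi_\beta(X))-\Ex\psi(\Phi_\beta(W))|\le CN^2\beta^2(\Lambda^3/N)^3N^{-3/2}=CN^{-1/20}\log^2N.
\]
The second expectation tends to zero, and Step 2 follows.

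\medskip\noindent\emph{Step 3. Write $\mathcal{X}_S$ for $\mathcal{X}_{AS}$ when $A$ contains all rows. For every $\gamma\in(0,1)$ there are $w$ and $n_0$ such that the following holds with high probability. For all $S$ and all sets $I$ of at most $N^{19/20}$ rows, the $I\times I$ block of $\varphi_w(\mathcal{X}_S)$ has fewer than $n_0$ eigenvalues above $\gamma^2$.}

Fix $S$ and a matrix $Z$ with $n_0$ Euclidean-orthonormal columns supported on the row indices. Let $\mathcal{R}=(\mathcal{X}_S-\sqrt\eta-\rmi w)^{-1}$ and
\[
f={\rm tr}\,Z^T\varphi_w(\mathcal{X}_S)Z=w\,{\rm Im}\,{\rm tr}\,Z^T\mathcal{R}Z.
\]
The law of $X$ is invariant under signed permutations of the rows. So the row block of $\Ex\varphi_w(\mathcal{X}_S)$ is a multiple of the identity. By (\ref{mp}) we can fix $w$, independently of $n_0$, so that $\Ex f\le n_0\gamma^2/4$ for large $N$.

Flipping a sign $a_{ig}^\mu$ with $i\in S$ adds to $\mathcal{X}_S$ a symmetric matrix $\Delta$ whose only non-zero entries are $\pm\sqrt{2/P}$, at $(\mu,i)$ and $(i,\mu)$. The new resolvent satisfies
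\[
\mathcal{R}'-\mathcal{R}=-\mathcal{R}\Delta\mathcal{R}+\mathcal{R}\Delta\mathcal{R}'\Delta\mathcal{R}.
\]
With $Q=\mathcal{R}ZZ^T\mathcal{R}$, the change in $f$ is therefore at most
\[
C_w\Big(N^{-1/2}|Q_{\mu i}|+N^{-1}|Q_{\mu\mu}|+N^{-1}|Q_{ii}|\Big).
\]
The matrix $Q$ has rank at most $n_0$ and norm at most $w^{-2}$, so the squared moduli of its entries sum to at most $n_0w^{-4}$. The squared changes of $f$ thus sum to at most $C_wn_0/N$. By (iii),
\[
\Pb(f>n_0\gamma^2/2)\le\exp(-c_wn_0\gamma^4N)\le e^{-2N}
\]
once $n_0$ is large.

There are $2^N$ sets $S$ and $e^{o(N)}$ sets $I$. The matrices $Z$ supported on a given $I$ have a $(\gamma^2/8)$-net in operator norm of size $e^{o(N)}$. So with high probability $f\le3n_0\gamma^2/4$ for all $S$, all $I$ and all $Z$ supported on $I$. This proves Step 3.

\medskip\noindent\emph{Step 4. Conclusion.} Let $\gamma$ be small, and take $w$ and $n_0$ from Step 3. Put $\epsilon=w\gamma$ and choose an integer $n\ge n_1(1+8L_0/\gamma)^{n_0}$. We work on the events of Steps 2 and 3, with $\|X\|\le L_0$.

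Suppose that $S$ and $u_1,\ldots,u_n$ violate the proposition. Let $I$ be the set of rows at which some $Xu_k$ exceeds $\Lambda/2$ in modulus. Then $|I|=O(N^{9/10})$, so Step 3 applies. Let $\mathcal{O}\subset\mathbb{R}^I$ be spanned by the eigenvectors of the $I\times I$ block with eigenvalues above $\gamma^2$.

Since $\dim\mathcal{O}<n_0$, we may relabel so that the projections of $Xu_1,\ldots,Xu_{n_1}$ on $\mathcal{O}$ lie within $\gamma$ of each other. For $k\le n_1$, put
\[
\tilde u_k=u_k-u_1,\qquad\tilde r_k=X\tilde u_k,\qquad x_k=(\tilde r_k,\sqrt\eta\,\tilde u_k).
\]
Then $\|x_k\|\le C$ and $\|(\mathcal{X}_S-\sqrt\eta)x_k\|\le2\epsilon$. Here and below $C$ depends only on $\alpha$ and $\eta$.

Let $z\in\mathbb{R}^I$ be orthogonal to $\mathcal{O}$, with $\|z\|=1$. As $0\le\varphi_w\le1$,
\[
\|\varphi_w(\mathcal{X}_S)z\|^2\le\avg{z,\varphi_w(\mathcal{X}_S)z}\le\gamma^2.
\]
Also $1-\varphi_w(x)\le|x-\sqrt\eta|/(2w)$. Hence
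\[
|\avg{z,\tilde r_k}|=|\avg{z,x_k}|\le\gamma\|x_k\|+\epsilon/w\le C\gamma.
\]
Together with the bound on the projection on $\mathcal{O}$, this gives $\|1_I\tilde r_k\|\le C\gamma$.

The set $S$ and the vectors $\tilde u_k$ and $1_{I^c}\tilde r_k$ form a configuration, and it shows that $\Phi(X)\le C\gamma$. For $\gamma<\epsilon_2/(2C)$ this contradicts Step 2. \hfill$\square$

\end{document}
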